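# Optimization of nondegenerate convex parabolic differential inclusions: necessary and sufficient conditions and a sharp mesh criterion for the passage to the limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first mixed problem for a convex parabolic differential inclusion (DFI) $u_t-\Delta u\in F(u,x,t)$ in a box of any dimension, with data continuous in $(x,t)$. Mahmudov obtained sufficient Euler-Lagrange conditions for it, guided by a formal limit in an explicit difference scheme. We prove that these conditions, with a singular measure allowed on the contact set, are necessary and sufficient whenever one feasible solution stays in the interior of $\operatorname{dom}F$.

We then determine when the formal limit is a true one. Let $F$ have linear growth and let the interior solution be classical. On stable meshes the discrete values converge, and the discrete optimal and adjoint solutions converge weakly along subsequences. On unstable meshes we also require a coercive cost, a graph whose affine hull has constant direction, and a feasible solution in the relative interior of the graph that has $2m$ space and $m$ time derivatives and is compatible at the boundary. The same convergence then holds if the affine hull has finite controllability index $\kappa$ and the time step $h$ and least space step $\delta$ satisfy $h^{\kappa-1}=O(\delta^{2(2\kappa-1-m)})$. For autonomous compact graphs with the origin in their relative interior, and unstable meshes bounded away from the stability limit, this criterion is also necessary for convergence for all such data.

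## 1. INTRODUCTION

Discretization is one of the main routes to optimality conditions for DFIs. For ordinary DFIs, Mordukhovich [20] justified the passage to the limit by using discrete problems penalized around a given minimizer. Discrete and differential inclusions of parabolic type and their duals are studied by Makhmudov and Pshenichnyi [19] and by Mahmudov [16,17].

The closest work is Mahmudov's paper [18]. It derives an Euler-Lagrange inclusion for the explicit difference scheme and lets the steps tend to zero formally. Its main result, Theorem 5.1, says that a classical solution of the resulting adjoint inclusion guarantees optimality. Its conclusion leaves open the convergence of this procedure and the necessity of the conditions.

Several neighbouring questions are well understood. Rockafellar [22] characterizes optimality in state-constrained convex problems of Bolza by adjoint arcs of bounded variation. Parabolic equations with state constraints are treated in [2,8], and regular multipliers for structured mixed constraints are obtained in [5,9,13]. For nonregular mixed constraints, finitely additive multipliers occur already for ordinary equations [4]. The paper [6] proves convergence of Galerkin solution sets for one-sided Lipschitz parabolic DFIs. In [1], stabilized integrators are designed to relax the step restriction of explicit methods in optimal control.

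The present paper addresses both questions of [18]. We turn its sufficient conditions into necessary and sufficient ones, and we determine on which meshes they are limits of the discrete conditions. Beyond the stability limit the answer depends on two integers. One is the controllability index $\kappa$ of the linear equations hidden in the inclusion. The other is the smoothness $m$ of one nondegenerate feasible solution. The criterion is

$$\kappa<\infty,\qquad h^{\kappa-1}=O\big(\delta^{2(2\kappa-1-m)}\big). \tag{1}$$

It is sufficient under the growth, coercivity and nondegeneracy assumptions of Condition M below. It is necessary in the autonomous compact setting of Theorem 6.1. Thus there are three regimes.

| Smoothness | Unstable meshes allowed by (1) |
|---|---|
| $m<\kappa$, in particular $\kappa=\infty$ | none |
| $\kappa\le m<2\kappa-1$ | $h=O\big(\delta^{2-2(m-\kappa)/(\kappa-1)}\big)$ |
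| $m\ge 2\kappa-1$ | all |

The case $\kappa=1$, in which the graph has interior points, is the easy one. The main contribution is the criterion for systems with $\kappa\ge2$, together with the convergence of the adjoint solutions. The paper is arranged as follows.

*In Section 2* we state the continuous and discrete problems and the hypotheses.

*In Section 3* we approximate every feasible solution by exactly feasible grid functions. The algebraic elimination of the truncation error follows the fictitious control method [10,11]. It destroys the initial condition, and (1) is the price of restoring it.

*In Section 4* we prove the discrete optimality conditions, the convergence of the values, and a mesh-independent estimate for the adjoint solutions.

*In Section 5* we prove the necessary and sufficient conditions and obtain them as limits. The form of the multiplier and the separation and localization arguments are adapted from Rockafellar [21,22].

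*Section 6* proves the necessity of (1), using uniform boundedness as Lax and Richtmyer [15] do. Model problems show the role of the other hypotheses.

## 2. BASIC FACTS AND STATEMENT OF THE PROBLEMS

Let $D=(0,\ell_1)\times\dots\times(0,\ell_d)$, $Q=D\times(0,T)$ and $z=(x,t)$. The paper [18] treats $d=2$. Let $\Gamma=(\bar D\times\{0\})\cup(\partial D\times[0,T])$, and put $L=\partial_t-\Delta$, $L^*=-\partial_t-\Delta$. Constants $C$ do not depend on the mesh.

For $F(\cdot,z):\mathbb R^n\rightrightarrows\mathbb R^n$ write $G(z)=\operatorname{gph}F(\cdot,z)$. The following is assumed throughout.

**CONDITION A** *The function $g:\mathbb R^n\times\bar Q\to\mathbb R$ is continuous, and convex in its first argument. The sets $G(z)$ are nonempty, closed and convex, and $z\mapsto\operatorname{dist}(c,G(z))$ is continuous on $\bar Q$ for every $c\in\mathbb R^{2n}$.*

The distance and the nearest point $\Pi_zc\in G(z)$ are then jointly continuous in $(c,z)$. A *selection* is a pair $(a,b)\in C(\bar Q)\times L^\infty(Q)$ with $(a(z),b(z))\in G(z)$ a.e. Since $b$ is bounded, a limiting argument gives $a(z)\in\operatorname{dom}F(\cdot,z)$ for every $z\in\bar Q$.

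As in [17,18], $F_A(u;p,z)$ is the set of maximizers of $\langle p,\cdot\rangle$ on $F(u,z)$. The locally adjoint mapping at $(u,v)\in G(z)$ is

$$F^*(p;(u,v),z)=\{u^*:\ \langle u^*,a-u\rangle-\langle p,b-v\rangle\ge0\ \ \forall(a,b)\in G(z)\}.$$

By the convex sum rule, $\xi\in F^*(p;(u,v),z)-\partial g(u,z)$ is equivalent to

$$g(a,z)-g(u,z)+\langle\xi,a-u\rangle-\langle p,b-v\rangle\ge0\qquad\forall(a,b)\in G(z). \tag{2}$$

Taking $a=u$ shows that (2) implies $v\in F_A(u;p,z)$.

The continuous problem is

$$\text{(PC)}\qquad \text{minimize } J[u]=\int_Qg(u(z),z)\,dz,\qquad Lu\in F(u,z)\ \text{a.e.},\qquad u=\varphi\ \text{on }\Gamma .$$

Feasible solutions are taken with $u\in C(\bar Q)$ and $Lu\in L^\infty(Q)$ in the sense of distributions.

**CONDITION I** *There is a feasible $u^0$ with $u^0(z)\in\operatorname{int}\operatorname{dom}F(\cdot,z)$ for all $z\in\bar Q$.*

We put $v^0=Lu^0$ and $c^0=(u^0,v^0)$. Condition I does not require the values or the graph of $F$ to have interior points. If $\operatorname{dom}F=\mathbb R^n$, it is just feasibility.

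For an $n\times n$ matrix $A$, let $S_Af(t)=\int_0^te^{(t-s)A}e^{(t-s)\Delta}f(s)\,ds$, with the Dirichlet Laplacian, and let $S=S_0$. For $1+d/2<s<\infty$, the operator $S_A$ is bounded from $L^s$ to $W^{2,1}_s\subset C(\bar Q)$, by odd reflection and the $L^s$ estimates of [14]. The function $S_Af$ is the only continuous solution of $Lw-Aw=f$ vanishing on $\Gamma$.

For a finite vector measure $\xi$ on $\bar Q$, Fubini's theorem gives $S_A^*\xi\in L^1(Q)$. The equality $p=S^*\xi$ means that

$$\int_Q\langle p,Lw\rangle\,dz=\int_{\bar Q}\langle w,d\xi\rangle\quad\text{whenever } w\in C(\bar Q),\ Lw\in L^\infty,\ w|_\Gamma=0. \tag{3}$$

The operators $S^j$ and $(S^*)^j$ have norm at most $T^j/j!$ on $L^1$ and on $L^\infty$. Hence, by iteration,

$$w\in L^1,\quad |w|\le CS(1+|w|)\ \text{ or }\ |w|\le CS^*(1+|w|)\quad\Longrightarrow\quad w\in L^\infty. \tag{4}$$

Consider a sequence of meshes whose steps $\delta_i=\ell_i/N_i$ and $h=T/K$ all tend to zero. Put

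$$\delta=\min_i\delta_i,\qquad \Lambda=4\sum_i\delta_i^{-2},\qquad \theta=h\Lambda/2 .$$

The classical stability condition is $\theta\le1$. Let $D_h$ be the set of interior space nodes and $Q_h=D_h\times\{0,h,\dots,T-h\}$. With $\Delta_h$ the sum of the three-point second differences, put

$$L_hU(t)=\frac{U(t+h)-U(t)}h-\Delta_hU(t),\qquad L_h^*P(t)=\frac{P(t-h)-P(t)}h-\Delta_hP(t).$$

Write $(U,W)_h=h\delta_1\cdots\delta_d\sum_{Q_h}\langle U,W\rangle$. The corresponding $\ell^1$ norm is $\|\cdot\|_1$, and $\|\cdot\|$ is the maximum norm. If $W=0$ at the nodes of $\Gamma$, and $P=0$ for $x\in\partial D$ and for $t=T-h$, then summation by parts gives

$$(P,L_hW)_h=(L_h^*P,W)_h. \tag{5}$$

The discrete-approximate problem is that of [18], with the left Riemann sum as its cost:

$$\text{(PDA)}\qquad\text{minimize } J_h[U]=h\delta_1\cdots\delta_d\sum_{z\in Q_h}g(U(z),z),$$
$$L_hU\in F(U,z)\ \text{on }Q_h,\qquad U=\varphi\ \text{at the nodes of }\Gamma .$$

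**DEFINITION 2.1** *The solution $u^0$ of Condition I is nondegenerate if $u^0\in C^{2,1}(\bar Q)$ and, for all $z\in\bar Q$, $c^0(z)\in\operatorname{ri}G(z)$ and $\operatorname{aff}G(z)=c^0(z)+E$, where the subspace $E$ does not depend on $z$.*

Since $E$ projects onto the first factor, $E=\{(u,v):v-Au\in V\}$ for a matrix $A$ and the subspace $V=\{v:(0,v)\in E\}$. The *index* $\kappa$ is the least $k$ with

$$V+AV+\dots+A^{k-1}V=\mathbb R^n,$$

and $\kappa=\infty$ if there is no such $k$. It depends only on $E$.

We use Brunovský's normal form [7]. If $\kappa<\infty$, then in a suitable basis the coordinates split into chains $(u_0,\dots,u_{q-1})$, the longest of which has length $\kappa$, such that

$$(u,v)\in E\iff v_j=u_{j+1}\quad(0\le j\le q-2)\ \text{ in every chain.} \tag{6}$$

**DEFINITION 2.2** *For an integer $m\ge1$, let $\mathcal O^m$ be the Banach space of functions on $\mathbb R^d\times[0,2T]$ that are odd about all hyperplanes $x_i=0$ and $x_i=\ell_i$ and have continuous derivatives $\partial_x^\alpha\partial_t^j$ for $|\alpha|+2j\le2m$. A function on $\bar Q$ is of class $m$ if it is the restriction of $w'+w''$, where $w'\in\mathcal O^m$ and $w''\in C^\infty(\mathbb R^{d+1})$ is constant on $\{t\le\tau\}$ for some $\tau>0$.*

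Thus $w'$ carries the initial data and $w''$ the lateral data.

**CONDITION M** *Condition I holds with $u^0\in C^{2,1}(\bar Q)$, and $|v|\le C(1+|u|)$ on all the sets $G(z)$. In addition, one of the following holds.*

*(M1) All meshes satisfy $\theta\le1$.*

*(M2) All meshes satisfy $\theta\ge1$, the solution $u^0$ is nondegenerate and of class $m$, and (1) holds. Moreover $g(u,z)\ge C^{-1}|u|^\gamma-C$ for $u\in\operatorname{dom}F(\cdot,z)$, with some $\gamma>1$.*

A general sequence of meshes can be split according to the sign of $\theta-1$. In case (M1) we use the conventions $A=0$, $V=\mathbb R^n$, $E=\mathbb R^{2n}$, $\gamma=2$. For finite $\kappa$, condition (1) is equivalent to

$$\theta^{\kappa-1}\Lambda^{\kappa-m}\le C. \tag{7}$$

In particular (M2) implies $m\ge\kappa$.

**LEMMA 2.1** *Let $(a,b)$ be a selection with $a(z)\in\operatorname{int}\operatorname{dom}F(\cdot,z)$ on $\bar Q$. There are $\rho>0$ and a function $\beta(e,z)$, measurable in $z$, positively homogeneous and uniformly Lipschitz in $e\in\mathbb R^n$, such that*

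$$(a(z)+e,\ b(z)+\beta(e,z))\in G(z)\qquad(|e|\le\rho) \tag{8}$$

*whenever $(a(z),b(z))\in G(z)$. If $u^0$ is nondegenerate, there is $\rho>0$ such that*

$$c^0(z)+c\in G(z)\qquad(c\in E,\ |c|\le\rho,\ z\in\bar Q). \tag{9}$$

*Proof.* Given $z_0$, choose $n+1$ points of $G(z_0)$ whose first components span a simplex with $a(z_0)$ in its interior. Project these points onto $G(z)$. For $z$ near $z_0$ and small $e$, the barycentric coordinates of $a(z)+e$ in the new simplex are positive, continuous in $z$ and affine in $e$. The same combination of the second components lies in $F(a(z)+e,z)$.

A finite partition of unity now gives $\rho>0$, a continuous vector $b_0(z)$ and a continuous matrix $B_0(z)$ with $b_0+B_0e\in F(a+e,z)$ for $|e|\le\rho$. Put

$$\beta(e,z)=B_0(z)e+\rho^{-1}|e|\,(b_0(z)-b(z)).$$

For $s=|e|/\rho>0$, the point in (8) equals $(1-s)(a,b)+s(a+e/s,\ b_0+B_0e/s)$, which belongs to $G(z)$. To obtain (9), apply the same argument to simplices around $0$ in $G(z)-c^0(z)\subset E$. □

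## 3. APPROXIMATION BY SOLUTIONS OF PARABOLIC TYPE DISCRETE INCLUSIONS

We need a maximum-norm smoothing estimate of a known type (cf. [3]). In the next lemma $\Delta_h$ acts on functions on $D_h$ with zero boundary values. Note that $\|\Delta_h\|\le\Lambda$.

**LEMMA 3.1** *The operators $e^{t\Delta_h}$ and $R=(I-h\Delta_h)^{-1}$ are contractions in the maximum norm, and*

$$\|R^k(R-I)^b\|\le C_b(k+1)^{-b}\qquad(k,b=0,1,\dots), \tag{10}$$

*where $C_b$ depends only on $b$ and $d$.*

*Proof.* Extend grid functions oddly to the whole lattice, and let $\tau_i$ be the shift in direction $i$. With $s_i=t\delta_i^{-2}$ we have

$$e^{t\Delta_h}=\prod_ie^{s_i(\tau_i-I)}e^{s_i(\tau_i^{-1}-I)},\qquad t\Delta_h=-\sum_is_i(\tau_i-I)(\tau_i^{-1}-I).$$

Each exponential is an average of shifts with Poisson weights, so it is a contraction. For any shift $\tau$,

$$\|(\tau-I)e^{s(\tau-I)}\|\le\sum_ke^{-s}\frac{s^k}{k!}\Big|\frac ks-1\Big|\le s^{-1/2}.$$

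Hence $\|t\Delta_he^{t\Delta_h}\|\le d$. Now $R^{k+1}=\frac1{k!}\int_0^\infty s^ke^{-s}e^{sh\Delta_h}ds$ and $R-I=h\Delta_hR$. Therefore $\|R\|\le1$ and $\|R^k(R-I)\|\le d/k$ for $k\ge1$. Splitting $k$ into $b$ nearly equal parts gives (10). □

The restriction of a feasible solution to the grid usually violates the equations (6). The next theorem corrects this without using stability.

**THEOREM 3.1** *Let $\theta\ge1$, let (1) hold, and let $w$ be of class $m$. There are grid functions $I_hw$, equal to $w$ at the nodes of $\Gamma$, such that on all sufficiently fine meshes*

$$(I_hw-w,\ L_hI_hw-Lw)\in E\quad\text{on }Q_h,$$

*and this pair tends to zero uniformly on $Q_h$.*

*Proof.* Put $r=Lw-L_hw$ and seek $I_hw=w+e$. By (6) it suffices to treat one chain, of length $q\le\kappa\le m$. We need $e_0,\dots,e_{q-1}$ vanishing on $\Gamma$, with $e_j\to0$ and $L_he_j\to0$ uniformly, such that

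$$L_he_j-e_{j+1}=r_j\qquad(0\le j\le q-2). \tag{11}$$

One solution of (11), which ignores the conditions on $\Gamma$, is

$$\hat e_0=0,\qquad \hat e_{j+1}=L_h\hat e_j-r_j. \tag{12}$$

By linearity we may treat the two summands of Definition 2.2 separately.

*Step 1: elimination for $w\in\mathcal O^m$.* Regard $L_h$ as acting on functions of the continuous variables. It preserves oddness. Call a mesh-dependent family *$k$-small* if its derivatives $\partial_x^\alpha\partial_t^j$ with $|\alpha|+2j\le2k$ tend to zero uniformly.

Difference quotients are averages of the corresponding derivatives. Hence $r$ is $(m-1)$-small, by uniform continuity, and $L_h$ and $\Delta_h$ send $k$-small families to $(k-1)$-small ones. It follows that $\hat e_j$ is odd and $(m-j)$-small. Since $j\le m-1$, both $\hat e_j$ and $L_h\hat e_j$ tend to zero, and $\hat e_j=0$ for $x\in\partial D$.

It remains to remove the initial values $a_j=\hat e_j(\cdot,0)|_{D_h}$. They satisfy

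$$\|\Delta_h^sa_j\|=o\big(\Lambda^{\max(s+j-m,\,0)}\big)\qquad(s=0,1,\dots). \tag{13}$$

*Step 2: the initial layer.* Consider sequences $y=(y^k)_{k\ge0}$ of functions on $D_h$ with zero boundary values, where $k$ is the time level. Let $(\sigma y)^k=y^{k+1}$, and put

$$Z=\Delta_h(R-I),\qquad Y=L_h-Z=(\sigma-R)/h .$$

The last equality holds because $R-I-h\Delta_h=hZ$. All these operators commute. Define $y$ by

$$(L_h^jy)^0=a_j\quad(0\le j\le q-1),\qquad Y^qy=0 .$$

The first conditions determine $y^0,\dots,y^{q-1}$, and the recurrence determines the rest. Then $e_j=\hat e_j-L_h^jy$ solves (11) and vanishes on $\Gamma$. We must show that $(L_h^iy)^k\to0$ for $0\le i\le q$, uniformly in $k\le K$.

Expand $(L_h^iy)^k=\big((R+hY)^k(Z+Y)^iy\big)^0$ and discard the powers $Y^\nu$ with $\nu\ge q$. For $\nu<q$ substitute

$$(Y^\nu y)^0=\sum_{j\le\nu}\binom\nu j(-Z)^{\nu-j}a_j .$$

The result is a linear combination, with coefficients bounded in terms of $q$, of the terms

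$$\binom kl h^lR^{k-l}(R-I)^s\Delta_h^sa_j,\qquad s=i+l-j\ge0,\quad l\le\min(k,q-1),\quad j\le q-1. \tag{14}$$

Let $b=\min(l,s)$. Then $b\le q-1$. Also $s+j\le b+q$, because $s+j=i+l\le q+l$ and $s+j\le s+q$. Since $\binom kl\le(k-l+1)^l$, estimate (10) gives

$$\binom klh^l\,\|R^{k-l}(R-I)^s\|\le Ch^l(k-l+1)^{l-b}\le Ch^b .$$

By (13), the term (14) is therefore $o\big(h^b\Lambda^{\max(b+q-m,0)}\big)$. Finally, by (7),

$$h^b\Lambda^{b+q-m}=(2\theta)^b\Lambda^{q-m}\le C\theta^{\kappa-1}\Lambda^{\kappa-m}\le C .$$

So every term (14) tends to zero uniformly in $k$.

*Step 3: $w$ smooth and constant for $t\le\tau$.* Now regard $r$ as a function of $t\in\mathbb R$ whose values are functions on $D_h$, extended by zero to the boundary nodes. Call a family of such functions *small* if it vanishes for $t\le\tau-Ch$ and each of its $t$-derivatives of order $\ge0$ tends to zero in the maximum norm, locally uniformly in $t$. The family $r$ is small. The operators

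$$\mathcal Sf(t)=\int_{-\infty}^te^{(t-s)\Delta_h}f(s)\,ds,\qquad \mathcal Df(t)=f'(t)-\frac{f(t+h)-f(t)}h,\qquad X=\mathcal D\mathcal S$$

preserve smallness and commute with each other and with $L_h$. We have $L_h\mathcal S=I-X$. Hence $L_hX=\mathcal D(I-X)$ preserves smallness, and so does $L_h^iX^q$ for $i\le q$.

Put $\mathcal B=\mathcal S(I+X+\dots+X^{q-1})$, so that $L_h\mathcal B=I-X^q$. Define

$$e'_{q-1}=0,\qquad e'_j=\mathcal B(e'_{j+1}+r_j),\qquad r'_j=X^q(e'_{j+1}+r_j)\qquad(j=q-2,\dots,0).$$

Then $e'_j$ and $L_he'_j$ are small, and $L_he'_j-e'_{j+1}=r_j-r'_j$. Let $\hat e$ be given by (12) with $r'$ in place of $r$. Since $L_h^ir'_j$ is small for $i\le q$, so are $\hat e_j$ and $L_h\hat e_j$. Thus $e=e'+\hat e$ solves (11) and has the required convergence. It vanishes on $\Gamma$ once $Ch<\tau$. □

In case (M1) we simply put $I_hw=w$ for $w\in C^{2,1}(\bar Q)$. The same choice works when $\kappa=1$, so in that case "class $m$" may be replaced in (M2) by $u^0\in C^{2,1}(\bar Q)$. In all cases we write $U^0=I_hu^0$.

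Let $\mathcal T$ consist of the restrictions to $\bar Q$ of functions in $C_c^\infty(D\times(0,\infty))$. For $f\in\mathcal T$, odd reflection shows that $S_Af$ is of class $m$ for every $m$.

Choose $\chi_\eta\in\mathcal T$ with values in $[0,1]$, equal to $0$ within distance $2\eta$ of $\Gamma$ and to $1$ beyond distance $3\eta$. Choose a smooth probability density $\varrho$ supported in $\{|z|<1,\ t>0\}$. For bounded $f$ put

$$M_\eta f(z)=\chi_\eta(z)\int f(z-\eta z')\varrho(z')\,dz' .$$

Then $M_\eta f\in\mathcal T$, and $M_\eta f\to f$ boundedly and a.e. as $\eta\to0$. For continuous $f$ the convergence holds at every point of $\bar Q\setminus\Gamma$, and it is uniform if $f|_\Gamma=0$.

**LEMMA 3.2** *Let $c^0$ be continuous. For every selection $c$, the distance from $c^0(z)+M_\eta(c-c^0)(z)$ to $G(z)$ tends to zero uniformly on $\bar Q$.*

*Proof.* This point is an average of $c^0(z)\in G(z)$ and of points $c(z'')+c^0(z)-c^0(z'')$ with $|z''-z|\le\eta$ and $c(z'')\in G(z'')$. The distance to $G(z)$ is convex in the point, and it is uniformly continuous in the point and in $z$ on bounded sets. □

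**THEOREM 3.2** *Under Condition M, for every feasible solution $u$ of (PC) there are, on all sufficiently fine meshes, feasible solutions $U$ of (PDA) with $\max_{Q_h}|U-u|\to0$.*

*Proof.* Put $w=u-u^0$. The function $f=Lw-Aw$ takes values in $V$ a.e. Let $w_\eta=S_AM_\eta f$. Then $(w_\eta,Lw_\eta)$ takes values in $E$, and $w_\eta\to w$ uniformly. Moreover

$$(w_\eta,Lw_\eta)-M_\eta(w,Lw)=\big(w_\eta-M_\eta w,\ A(w_\eta-M_\eta w)\big)\to0$$

uniformly.

Given a small $\varepsilon>0$, fix $\eta$ small and put $W=I_h(u^0+w_\eta)$. By Lemma 3.2 and the properties of $I_h$, the following hold on $Q_h$ for all fine meshes:

- $|W-u|\le\varepsilon$;
- $(W,L_hW)$ is within $\varepsilon$ of a point $c(z)\in G(z)$;
- $(U^0,L_hU^0)$ is within $\varepsilon$ of $c^0(z)$.

The last two differences lie in $E$. Hence for $0<s<1$ the function $W_s=(1-s)W+sU^0$ has the data $\varphi$ and satisfies

$$(W_s,L_hW_s)=(1-s)c+sc^0+(r_1,r_2),\qquad (r_1,r_2)\in E,\quad|(r_1,r_2)|\le\varepsilon. \tag{15}$$

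In case (M2) take $s=\varepsilon/\rho$. By (9) and convexity, $U=W_s$ is feasible.

In case (M1) take $\beta$ from Lemma 2.1 for the selection $c^0$. Solve, level by level,

$$L_he=\beta(r_1+e,z)-r_2,\qquad e=0\ \text{on }\Gamma .$$

Since $\|I+h\Delta_h\|\le1$, Gronwall's inequality gives $|r_1+e|\le C_1\varepsilon$, with $C_1$ independent of $s$ and $\varepsilon$. Take $s=C_1\varepsilon/\rho$, $e'=(r_1+e)/s$ and $U=W_s+e$. By (15), homogeneity and (8),

$$(U,L_hU)=(1-s)c+s\big(u^0+e',\ v^0+\beta(e',z)\big)\in G(z).$$

In both cases $|U-u|\le C\varepsilon$. Letting $\varepsilon$ tend to zero slowly along the meshes completes the proof. □

## 4. OPTIMIZATION OF THE DISCRETE-APPROXIMATE PROBLEM

A *discrete adjoint solution* for a feasible $U$ is a grid function $P$ on the levels $-h,0,\dots,T-h$ which vanishes for $x\in\partial D$ and for $t=T-h$, and satisfies

$$L_h^*P\in F^*(P;(U,L_hU),z)-\partial g(U,z)\quad\text{on }Q_h. \tag{16}$$

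This is the inclusion (27) of [18] with cost multiplier $1$.

**THEOREM 4.1** *Under Condition M, on all sufficiently fine meshes (PDA) has an optimal solution, and a feasible $U$ is optimal if and only if it has a discrete adjoint solution.*

*Proof.* The feasible set is closed. It is bounded on each fixed mesh by linear growth, and nonempty by Theorem 3.2. So a minimizer exists. Summing (2) over $Q_h$ and using (5) shows that (16) is sufficient.

Let $U$ be optimal. Theorem 3.2 with $u=u^0$ and Lemma 2.1 give a feasible $U^1$ with $U^1(z)\in\operatorname{int}\operatorname{dom}F(\cdot,z)$ on $Q_h$. Let $S_hb$ be the restriction to $Q_h$ of the solution of $L_hW=b$, $W|_\Gamma=0$. Then (PDA) amounts to minimizing $J_h[a]$ over the pairs with $(a(z),b(z))\in G(z)$ on $Q_h$, subject to

$$\mathcal E_h(a,b):=a-U-S_h(b-L_hU)=0 .$$

Construct $\beta$ as in Lemma 2.1 for $(U^1,L_hU^1)$ at each node. For small $e$, the equation $w=e+S_h\beta(w,\cdot)$ has a small solution, found level by level. It satisfies $\mathcal E_h(U^1+w,L_hU^1+\beta(w,\cdot))=e$. Thus $0$ is interior to the range of $\mathcal E_h$.

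The Lagrange multiplier theorem of convex programming now gives $\Xi$ with

$$J_h[a]-J_h[U]+(\Xi,\mathcal E_h(a,b))_h\ge0$$

for all such pairs. Solve $L_h^*P=\Xi$ backwards with zero lateral and terminal values. Using (5) and varying $(a,b)$ at one node at a time, we obtain (2), that is, (16). □

We identify a function on $Q_h$ with a step function. Its value at the node $z$ is assigned to the cell $z+[0,\delta_1)\times\dots\times[0,\delta_d)\times[0,h)$, and it is zero on the remaining boundary strip.

**THEOREM 4.2** *Under Condition M, (PC) has an optimal solution and $\min(\mathrm{PDA})\to\min(\mathrm{PC})$. The optimal solutions of (PDA) are bounded in $L^\gamma(Q)$, and all their weak cluster points are optimal for (PC).*

*Proof.* By Theorem 3.2, $\limsup\min(\mathrm{PDA})\le\inf(\mathrm{PC})$. Let $U$ be optimal for (PDA). In case (M1), $U$ is uniformly bounded by the discrete maximum principle and Gronwall's inequality. In case (M2), it is bounded in $L^\gamma$ by coercivity. By linear growth, $L_hU$ is bounded in $L^\gamma$ too. Let $(U,L_hU)\to(u,v)$ weakly along a subsequence.

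For $f\in C_c^\infty(Q)$, the function $\psi=S^*f$ vanishes near $t=T$ and extends smoothly to $\bar D\times(-\infty,T]$. Passing to the limit in (5) with $P=\psi$ and $W=U-u^0$ gives $\int\langle\psi,v-v^0\rangle=\int\langle f,u-u^0\rangle$. Hence $u-u^0=S(v-v^0)$.

We use the following case of Ioffe's theorem [12]. Let $\Phi(c,z)$ be continuous, convex in $c$, and bounded below by $-C(1+|c|)$. If $c_k\to c$ weakly in $L^\gamma$ and $z_k(z)\to z$ uniformly, then

$$\int\Phi(c,z)\,dz\le\liminf\int\Phi(c_k,z_k)\,dz .$$

Take for $z_k(z)$ the node of the cell containing $z$, and $z$ itself on the strip. With $\Phi=\operatorname{dist}(c,G(z))$ we get $(u,v)\in G(z)$ a.e. With $\Phi=g$ we get $J[u]\le\liminf J_h[U]$.

By linear growth and (4), $u$ and $v$ are bounded. Hence $u$ is feasible, and all assertions follow. □

Let $\Pi_V$ be the orthogonal projection onto $V$. On unstable meshes the adjoint equation by itself gives no uniform bound. The next estimate comes instead from the maximality contained in (16).

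**PROPOSITION 4.1** *Under Condition M, on all sufficiently fine meshes every discrete adjoint solution satisfies*

$$\|L_h^*P-A^{\mathsf T}P\|_1+\|\Pi_VP\|_1\le C. \tag{17}$$

*Proof.* Put $\Xi=L_h^*P$, and let $\Psi(a,b,z)\ge0$ be the left side of the inequality (2) that corresponds to (16). The values $J_h[U]$ are bounded by Theorem 4.2.

In case (M2), by (9) and Theorem 3.1 there is $\rho'>0$ such that, on fine meshes,

$$(U^0+e,\ L_hU^0+Ae+c)\in G(z)\qquad(|e|,|c|\le\rho',\ c\in V).$$

Put $\Psi_0=\Psi(U^0,L_hU^0,z)$. By (5), $\|\Psi_0\|_1=J_h[U^0]-J_h[U]\le C$. Inserting the displayed points into $\Psi$ gives

$$0\le\Psi_0+C+\langle\Xi-A^{\mathsf T}P,e\rangle-\langle P,c\rangle .$$

Minimizing over $e$ and $c$ and summing over $Q_h$ proves (17).

In case (M1), put $\Psi_0=\Psi(u^0,v^0,z)$. By (5),

$$\|\Psi_0\|_1=J_h[u^0]-J_h[U]+(P,L_hu^0-v^0)_h\le C+o(1)\|P\|_1 .$$

Inserting the points (8) for the selection $c^0$ gives $|\Xi|\le C(1+\Psi_0+|P|)$. We have $P(t-h)=(I+h\Delta_h)P(t)+h\Xi(t)$, and $I+h\Delta_h$ is a contraction in $\ell^1$. Gronwall's inequality yields

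$$\|P\|_1+\|\Xi\|_1\le C(1+\|\Psi_0\|_1)\le C+o(1)\|P\|_1 ,$$

which proves (17). □

## 5. NECESSARY AND SUFFICIENT CONDITIONS OF OPTIMALITY FOR THE PARABOLIC DFIs

Let $\tilde u$ be feasible and $\tilde v=L\tilde u$. For a finite vector measure on $\bar Q$, write $\xi=\xi_a\,dz+\xi_s$ for its Lebesgue decomposition, and $\hat\xi=d\xi_s/d|\xi_s|$. We call $p\in L^1(Q)$ an *adjoint solution* for $\tilde u$ if, for some such $\xi$:

(i) $\xi_a\in F^*(p;(\tilde u,\tilde v),z)-\partial g(\tilde u,z)$ a.e.;

(ii) $L^*p=\xi$ with homogeneous lateral and terminal conditions, in the sense of (3);

(iii) $\tilde v\in F_A(\tilde u;p,z)$ a.e.;

(iv) for $|\xi_s|$-almost every $z$, $\langle\hat\xi(z),a-\tilde u(z)\rangle\ge0$ for all $a\in\operatorname{dom}F(\cdot,z)$.

By (iv), $\xi_s$ is carried by the *contact set*, on which $\tilde u(z)$ is a boundary point of $\operatorname{dom}F(\cdot,z)$. Any mass of $\xi_s$ on $\{t=T\}$ acts as a terminal value of $p$. For $p\in C^{2,1}(\bar Q)$ and $\xi_s=0$, these are the conditions (i)-(iii) of [18], with $u^*=p$.

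**LEMMA 5.1** *Let $p=S^*\xi$. Conditions (i), (iii) and (iv) hold if and only if every selection $(a,b)$ satisfies*

$$J[a]-J[\tilde u]+\int\langle a-\tilde u,d\xi\rangle-\int\langle p,b-\tilde v\rangle\,dz\ge0. \tag{18}$$

*Proof.* Integrating (2) and (iv) gives (18).

Conversely, let $(a,b)$ be a continuous selection and $\chi\in C(\bar Q;[0,1])$. Apply (18) to $(1-\chi)(\tilde u,\tilde v)+\chi(a,b)$ and use the convexity of $g$. Since $\chi$ is arbitrary, the measure

$$\big[g(a,z)-g(\tilde u,z)-\langle p,b-\tilde v\rangle\big]dz+\langle a-\tilde u,d\xi\rangle$$

is nonnegative. So are its absolutely continuous and singular parts. The countably many continuous selections $z\mapsto\Pi_zc$, $c\in\mathbb Q^{2n}$, have values dense in every $G(z)$. Applying the conclusion to them gives (2) a.e., hence (i) and (iii), and also (iv). □

**THEOREM 5.1** *Let Condition I hold. A feasible solution $\tilde u$ of (PC) is optimal if and only if it has an adjoint solution.*

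*If the contact set is empty, in particular if $\operatorname{dom}F(\cdot,z)=\mathbb R^n$ for all $z$, then $\xi_s=0$. In that case every adjoint solution lies in $W^{2,1}_s(Q)$ for all $s<\infty$, vanishes for $x\in\partial D$ and for $t=T$, and satisfies*

$$-\frac{\partial p}{\partial t}-\Delta p\in F^*(p;(\tilde u,L\tilde u),z)-\partial g(\tilde u,z)\quad\text{a.e.}$$

*Proof.* If $u$ is feasible, then (18) with $(a,b)=(u,Lu)$, together with (3), gives $J[u]\ge J[\tilde u]$. This proves sufficiency.

Let $\tilde u$ be optimal. For a selection put $\mathcal E(a,b)=a-\tilde u-S(b-\tilde v)\in C(\bar Q)$. This vanishes exactly when $a$ is feasible and $b=La$. The set

$$\mathcal C=\{(\mathcal E(a,b),r):\ (a,b)\text{ is a selection},\ r\ge J[a]-J[\tilde u]\}\subset C(\bar Q)\times\mathbb R$$

is convex. By optimality, $(0,0)$ is not an interior point of it.

Take $\beta$ from Lemma 2.1 for $c^0$. For $e\in C(\bar Q)$, Picard iteration solves $w=e+S\beta(w,\cdot)$ with $\|w\|\le C\|e\|$. For small $e$, the pair $(u^0+w,v^0+\beta(w,\cdot))$ is a selection on which $\mathcal E$ equals $e$. Thus $\mathcal C$ contains a set $\{\|e\|\le\varepsilon\}\times[C,\infty)$.

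By separation, there is a nonzero pair $(\xi,\lambda_0)$ with $\int\langle e,d\xi\rangle+\lambda_0r\ge0$ on $\mathcal C$. Clearly $\lambda_0\ge0$, and $\lambda_0=0$ would force $\xi=0$. Normalizing $\lambda_0=1$ gives (18) with $p=S^*\xi$, and Lemma 5.1 applies.

If the contact set is empty, then $\xi_s=0$ by (iv). Apply Lemma 2.1 to $(\tilde u,\tilde v)$ and insert the points (8) into (2). This gives $|\xi_a|\le C(1+|p|)$. By (4), $p$ and $\xi_a$ are bounded. The regularity follows from $p=S^*\xi_a$. □

**REMARK 5.1** *Sufficiency does not use Condition I. When $\xi_s=0$, it does not use continuity in $z$ either, and its proof is that of [18, Theorem 5.1].*

We now show that these conditions are the limit of the discrete ones.

**THEOREM 5.2** *Let Condition M hold. On all sufficiently fine meshes, (PDA) has optimal solutions $U$ with discrete adjoint solutions $P$, and $\min(\mathrm{PDA})\to\min(\mathrm{PC})$. For any choice of the pairs $(U,P)$, every subsequence has a further subsequence along which*

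$$U\to\tilde u\ \text{ weakly in }L^\gamma(Q),\qquad (P,f)_h\to\int_Q\langle p,f\rangle\,dz\quad\text{for all } f\in\mathcal T, \tag{19}$$

*where $\tilde u$ is optimal for (PC) and $p$ is an adjoint solution for $\tilde u$.*

*Proof.* By Theorems 4.1 and 4.2, only the assertion about $P$ remains. Put $\nu_h=L_h^*P-A^{\mathsf T}P$. By (17), along a subsequence the functionals $(\nu_h,\cdot)_h$ converge weakly$^*$ to a measure $\nu$ on $\bar Q$. Define

$$p=S_A^*\nu,\qquad \xi=\nu|_{\bar Q\setminus\Gamma}+A^{\mathsf T}p\,dz .$$

Every $w$ in (3) equals $S_A(Lw-Aw)$ and vanishes on $\Gamma$. Therefore (3) holds.

Let $f\in\mathcal T$ and $W=I_hS_Af$. Then $W=0$ on $\Gamma$ and $L_hW-AW=f+c_h$, where $c_h$ takes values in $V$ and tends to zero uniformly. By (5) and (17),

$$(P,f)_h=(\nu_h,W)_h-(\Pi_VP,c_h)_h\to\int\langle S_Af,d\nu\rangle=\int\langle p,f\rangle\,dz .$$

This proves (19). By (17), the convergence extends to continuous $V$-valued functions $f$ that vanish near $\Gamma$.

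Let $(a,b)$ be a continuous selection equal to $c^0$ near $\Gamma$. Sum the inequality (2) corresponding to (16), and apply (5) to $U^0-U$. We get

$$J_h[a]-J_h[U]+(\nu_h,a-U^0)_h-\big(P,\ b-L_hU^0-A(a-U^0)\big)_h\ge0 .$$

The function paired with $P$ takes values in $V$ and converges uniformly to $b-v^0-A(a-u^0)$. By (17) we may pass to the limit:

$$J[a]-J[\tilde u]+\int\langle a-u^0,d\xi\rangle-\int\langle p,b-v^0\rangle\,dz\ge0 .$$

By (3) with $w=\tilde u-u^0$, this is (18).

For an arbitrary selection $c=(a,b)$, apply this inequality to $\Pi_z\big(c^0+M_\eta(c-c^0)\big)$. These selections are continuous, uniformly bounded, and equal to $c^0$ near $\Gamma$. By Lemma 3.2, their first components tend to $a$ everywhere on $\bar Q\setminus\Gamma$, and their second components tend to $b$ a.e. Since $|\xi|(\Gamma)=0$, dominated convergence gives (18) for $c$. Lemma 5.1 completes the proof. □

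As an example, consider the linear problem of [18].

**COROLLARY 5.1** *Let $F(u)=Au+B\mathcal U$, where $\mathcal U$ is compact and convex with $0\in\operatorname{int}\mathcal U$, and let $\operatorname{rank}[B,AB,\dots,A^{n-1}B]=n$. Let $\varphi=0$ and let $g$ be coercive as in (M2). Then the conclusions of Theorem 5.2 hold on every sequence of meshes. The limits satisfy $p\in W^{2,1}_s(Q)$ for all $s<\infty$ and, almost everywhere,*

$$L^*p\in A^{\mathsf T}p-\partial g(\tilde u,z),\qquad \langle p,L\tilde u-A\tilde u\rangle=\max_{w\in\mathcal U}\langle p,Bw\rangle .$$

*Proof.* Here $V=\operatorname{im}B$, so $\kappa\le n$. The solution $u^0=0$ is nondegenerate and of class $2\kappa-1$, so (1) holds. The contact set is empty. Apply Theorem 5.2 separately to the meshes with $\theta\le1$, where $U$ is uniformly bounded, and to those with $\theta>1$. Then use Theorem 5.1. □

## 6. EXACTNESS OF THE MESH CRITERION AND MODEL PROBLEMS

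Suppose $\liminf\theta>1$. Let $k_i$ be the largest odd integer below $N_i$, and put

$$\phi(x)=\prod_i\sin\frac{\pi k_ix_i}{\ell_i},\qquad \lambda=\sum_i\frac4{\delta_i^2}\sin^2\frac{\pi k_i}{2N_i},\qquad \mu=1-h\lambda .$$

Then $\Delta_h\phi=-\lambda\phi$ and $\lambda/\Lambda\to1$. On fine meshes $|\mu|\ge1+c$ for some $c>0$, $|\mu|$ is comparable with $\theta$, and $\lambda\le2|\mu|K/T$. Consequently

$$\frac h{|\mu|-1}\le\frac C\lambda,\qquad |\mu|^{aK}\lambda^{-b}\to\infty\quad\text{for all }a,b>0. \tag{20}$$

**THEOREM 6.1** *Let $F$ be independent of $z$, with compact convex graph $G$, $0\in\operatorname{ri}G$ and $\operatorname{int}\operatorname{dom}F\ne\varnothing$. Let $m\ge1$ and $\liminf\theta>1$. Call $u^0$ admissible if it is of class $m$ and $(u^0,Lu^0)\in\operatorname{ri}G$ on $\bar Q$, and take $\varphi=u^0|_\Gamma$. The following are equivalent.*

*(a) Condition (1) holds.*

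*(b) The conclusions of Theorem 5.2 hold for every admissible $u^0$ and every $g$ as in Condition A.*

*(c) For every admissible $u^0$, (PDA) is feasible on all sufficiently fine meshes.*

*Proof.* Compactness gives linear growth and coercivity. The projection of $\operatorname{ri}G$ onto the first factor is $\operatorname{int}\operatorname{dom}F$. Hence (a) implies (b) by Theorem 5.2. Clearly (b) implies (c).

Assume (c). Consider the Banach space $\mathcal Y=\{w\in\mathcal O^m:Lw=Aw\}$. Its sufficiently small elements are admissible. Let $U$ be feasible for the data of such a $w$, and put

$$y^k=\sum_{x\in D_h}U(x,kh)\phi(x)\Big/\sum_{x\in D_h}\phi(x)^2 .$$

Since $\sum\phi^2=\prod_i(N_i/2)$ and $G$ is compact, $y^k$ and the corresponding coefficients of $L_hU$ are bounded by $C$ for $k\le K-1$. The vector $y^0$ depends linearly and continuously on $w$.

Suppose first that $\kappa=\infty$. The subspace $V+AV+\cdots$ is proper and $A$-invariant. Let $\varpi$ be the quotient map by this subspace and $\bar A$ the induced matrix. Then $\varpi y^{k+1}=(\mu+h\bar A)\varpi y^k$. On fine meshes $|\mu|-h\|\bar A\|\ge|\mu|^{1/2}$, so

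$$|\varpi y^0|\le C|\mu|^{-(K-1)/2}.$$

By (20), the linear maps $\Phi_hw=\lambda^{m+1}\varpi y^0$ are pointwise bounded on $\mathcal Y$.

Suppose next that $\kappa<\infty$. Let $y_0,\dots,y_{\kappa-1}$ be the components of $y$ in a chain of length $\kappa$, and let $y_\kappa$ be the coefficient of $L_hU_{\kappa-1}$. By (6),

$$y_j^{k+1}=\mu y_j^k+hy_{j+1}^k\qquad(0\le j\le\kappa-1).$$

Solve this backwards over $s=\lfloor K/(2\kappa)\rfloor$ steps. For $k+s\le K-1$ we obtain

$$|y_j^k|\le C|\mu|^{-s}+\frac h{|\mu|-1}\max_{k\le k'<k+s}|y_{j+1}^{k'}| .$$

By (20) and descending induction on $j$, we have $|y_j^k|\le C\lambda^{j-\kappa}$ for $k\le K-1-(\kappa-j)s$. In particular $\lambda^\kappa|y_0^{\kappa-1}|\le C$.

On the other hand, solving forwards shows that $y_0^{\kappa-1}$ is determined by the initial data alone:

$$\lambda^\kappa y_0^{\kappa-1}=\lambda^\kappa\sum_{j=0}^{\kappa-1}\binom{\kappa-1}j\mu^{\kappa-1-j}h^jy_j^0=:\Phi_hw .$$

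So these linear maps are again pointwise bounded on $\mathcal Y$.

In both cases the uniform boundedness principle gives $\|\Phi_h\|\le C$. We test $\Phi_h$ on

$$w=\phi(x)e^{-\lambda't}e^{tA}b,\qquad \lambda'=\sum_i(\pi k_i/\ell_i)^2\le C\lambda,\qquad b\in\mathbb R^n .$$

This function lies in $\mathcal Y$, has norm at most $C\lambda^m|b|$, and has $y^0=b$. If $\kappa=\infty$, a vector with $\varpi b\ne0$ gives $\lambda\le C$, which is impossible. If $\kappa<\infty$, the first basis vector of the chain gives $|\mu|^{\kappa-1}\lambda^{\kappa-m}\le C$. This is (7), so (a) holds. □

**EXAMPLE 6.1** *Class $m$ cannot be replaced by smoothness on $\bar Q$.* In the setting of Theorem 6.1, let $2\le\kappa<\infty$. In a longest chain put $u^0_j=L^j(\varepsilon t^2)$, and let the other components be zero. For small $\varepsilon>0$ this polynomial solution is nondegenerate.

For any feasible $U$, the component $U_0(\cdot,h)$ equals $0$ on $D_h$ and $\varepsilon h^2$ at the boundary nodes. Hence $\|\Delta_hU_0(\cdot,h)\|\ge\varepsilon h^2/\delta^2$. Compactness of $G$ bounds the same quantity by $C/h$. So (PDA) is eventually infeasible if $h^3/\delta^2\to\infty$.

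**EXAMPLE 6.2** *Coercivity cannot be dropped from (M2).* Take the problem of [18, Remark 5.2] with zero data: $n=1$, $F\equiv[-1,1]$, $g=u$. Let $\liminf\theta>1$.

Choose $L_hU=\pm\phi$ at $t=0$ and $L_hU=0$ afterwards. Then $U(\cdot,kh)=\pm h\mu^{k-1}\phi$ for $k\ge1$. Since $\sum_{D_h}\phi=\prod_i\cot\frac{\pi k_i}{2N_i}\ge\prod_iN_i^{-1}$, one of the two signs gives

$$J_h[U]\le-C^{-1}h\lambda^{-1}\delta^{2d}\big(|\mu|^{K-1}-1\big).$$

By (20), $\min(\mathrm{PDA})\to-\infty$, whereas $\min(\mathrm{PC})$ is finite.

**EXAMPLE 6.3** *The singular part is needed in Theorem 5.1.* Let $n=1$, $\varphi=0$, $s=x_1-\ell_1/2$ and $H=\{s=0\}$. Take $0\le\psi\in C_c^\infty(Q)$, independent of $x_1$ near $H$ and not identically zero on $H$. For $p=\psi e^{-|s|}$ we have $L^*p=\xi_s-\zeta\,dz$, where $\zeta$ is continuous and $\xi_s$ is $2\psi$ times surface measure on $H$. Put

$$\omega(z)=\operatorname{dist}(z,\operatorname{supp}\psi),\qquad g=\zeta(z)u,\qquad G(z)=\{u\ge-|s|-\omega(z),\ v\le\omega(z)\}.$$

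Condition I holds with $u^0=S\omega$. The function $p$ is an adjoint solution for $\tilde u=0$, which is therefore optimal.

Suppose $p'$ were an adjoint solution whose measure $\xi'$ has no singular part. Then (2) would give $p'\ge0$ and $\xi'_a=-\zeta$ a.e. Hence $p'=p-S^*\xi_s$, which is negative for small $t$. This contradiction shows that the literal converse of [18, Theorem 5.1] fails even under Condition I.

**EXAMPLE 6.4** *Condition I cannot be dropped from Theorem 5.1.* Let $n=2$, $G=\{u_2\ge u_1^2,\ v_2=0\}$, $g=u_1$ and $\varphi=0$. The only feasible solution is $0$. Since $v_1$ is free, an adjoint solution would have $p_1=0$, and hence $\xi_1=0$ in $Q$. Then (2) would give $a_1+(\xi_a)_2\,a_1^2\ge0$ for all real $a_1$, which is false.

## 7. CONCLUSION

Under Conditions A and I, the Euler-Lagrange conditions of [18], completed by a measure on the contact set, characterize optimality. Without contact they hold almost everywhere in their original form. Under Condition M they are true limits of the discrete conditions. Beyond the stability limit, the usual step restriction is replaced by (1), which is exact in the setting of Theorem 6.1.

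The convergence proved here is weak for the states and distributional for the adjoint solutions, and we give no rates. We have not decided the case in which $\theta\to1$ from above and (1) fails. Unstable meshes also remain to be studied for graphs whose affine hull changes direction with $(x,t)$.

## REFERENCES

[1] I. ALMUSLIMANI AND G. VILMART, *Explicit stabilized integrators for stiff optimal control problems*, arXiv:1910.10584.

[2] D. AZÉ AND S. BOLINTINÉANU, *Optimality conditions for constrained convex parabolic control problems via duality*, J. Convex Anal. 7 (2000), pp. 1-18.

[3] J. T. BEALE, *Smoothing properties of implicit finite difference methods for a diffusion equation in maximum norm*, SIAM J. Numer. Anal. 47 (2009), pp. 2476-2495.

[4] J. A. BECERRIL AND K. L. CORTEZ, *Nondegeneracy conditions for control problems with nonregular mixed constraints*, arXiv:2608.13834.

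[5] M. BERGOUNIOUX AND F. TRÖLTZSCH, *Optimal control of semilinear parabolic equations with state-constraints of bottleneck type*, ESAIM: COCV 4 (1999), pp. 595-608.

[6] W.-J. BEYN, E. EMMRICH AND J. RIEGER, *Semilinear parabolic differential inclusions with one-sided Lipschitz nonlinearities*, arXiv:1710.10591.

[7] P. BRUNOVSKÝ, *A classification of linear controllable systems*, Kybernetika 6 (1970), pp. 173-188.

[8] E. CASAS, *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM J. Contr. Optim. 35 (1997), pp. 1297-1327.

[9] E. CASAS AND F. TRÖLTZSCH, *Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers*, ESAIM: COCV 27 (2021), article 2.

[10] J.-M. CORON AND P. LISSY, *Local null controllability of the three-dimensional Navier-Stokes system with a distributed control having two vanishing components*, Invent. Math. 198 (2014), pp. 833-880.

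[11] M. DUPREZ AND P. LISSY, *Indirect controllability of some linear parabolic systems of m equations with m−1 controls involving coupling terms of zero or first order*, J. Math. Pures Appl. 106 (2016), pp. 905-934.

[12] A. D. IOFFE, *On lower semicontinuity of integral functionals. I*, SIAM J. Contr. Optim. 15 (1977), pp. 521-538.

[13] H. KHANH, *Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints*, arXiv:2612.34185.

[14] O. A. LADYZHENSKAYA, V. A. SOLONNIKOV AND N. N. URAL'TSEVA, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., Providence, 1968.

[15] P. D. LAX AND R. D. RICHTMYER, *Survey of the stability of linear finite difference equations*, Comm. Pure Appl. Math. 9 (1956), pp. 267-293.

[16] E. N. MAHMUDOV, *Sufficient conditions for optimality for differential inclusions of parabolic type and duality*, J. Global Optim. 41 (2008), pp. 31-42.

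[17] E. N. MAHMUDOV, *Approximation and Optimization of Discrete and Differential Inclusions*, Elsevier, Boston, 2011.

[18] E. N. MAHMUDOV, *Optimization of the first mixed boundary value problem for parabolic differential inclusions in a three spatial dimension*, arXiv:2103.16934.

[19] E. N. MAKHMUDOV AND B. N. PSHENICHNYI, *The optimality principle for discrete and differential inclusions of parabolic type with distributed parameters, and duality*, Russian Acad. Sci. Izv. Math. 42 (1994), pp. 299-319.

[20] B. S. MORDUKHOVICH, *Discrete approximations and refined Euler-Lagrange conditions for nonconvex differential inclusions*, SIAM J. Contr. Optim. 33 (1995), pp. 882-915.

[21] R. T. ROCKAFELLAR, *Integrals which are convex functionals, II*, Pacific J. Math. 39 (1971), pp. 439-469.

[22] R. T. ROCKAFELLAR, *State constraints in convex control problems of Bolza*, SIAM J. Control 10 (1972), pp. 691-715.
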